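# Estimating Treatment Effects under Exposure Budgets: The Limits of Debiasing in Creator-Side Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms sell promotional exposure to creators and adjust ranking scores so that each creator receives the amount purchased. Zhan, Han, Hu and Jiang (2024) name such budgets as a reason to randomize creators, but their logit model omits them. In that model, nuisance errors of order $o(n^{-1/4})$ suffice to estimate the global treatment effect at rate $n^{-1/2}$ from $n$ queries. We determine how much of this guarantee survives when budgets bind exactly. We take the query distribution as known, and consideration sets and scores as bounded. The nuisance estimates are black boxes fitted before the experiment, with $L_2$ error at most $\delta$. Suppose each creator is a candidate at most $d$ times in expectation, and that pacing offsets are data-driven, logged, and differ boundedly among competitors. Then the minimax error of a Bernoulli creator-side experiment is of order
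$$\min\Big\{\delta,\ n^{-1/2}+\Lambda\delta^2+\Lambda\delta\sqrt{d/n}\Big\},$$
where $\Lambda\ge1$ bounds the residuals of a regression that the platform can run in advance. The original assumptions leave $\Lambda$ unrestricted. The minimax error is then of order $\delta$, so no debiasing method improves on the plug-in rate, even with two candidates per query. When $\Lambda$ is bounded, a shadow-price estimator restores the $n^{-1/2}$ rate under the original conditions.

*Key words:* Algorithmic Interference; Exposure Budgets; Creator-Side Randomization; Debiased Estimation; Minimax Lower Bounds

## 1. Introduction

Promotional traffic on content platforms is sold in fixed quantities. A creator buys a share of exposure, and a pacing system raises or lowers the creator's ranking score until that share is delivered. When the platform replaces its scoring algorithm, pacing responds. The value of the new algorithm then lies in which viewers each creator reaches, given the exposure already sold.

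Zhan et al. (2024) show how to evaluate such a replacement with a creator-side experiment. They model exposure as a logit choice among the items in a consideration set and debias the resulting counterfactual. Their Theorem 2 gives $\sqrt n$-consistency under three conditions: bounded scores, $o(n^{1/3})$ appearances per item, and nuisance errors of order $o(n^{-1/4})$.

Budgets enter their argument twice. They explain why creators must be randomized (their Section 2.3), and they justify the appearance condition (their Sections 3.4 and 7.1). The counterfactual itself, however, lets exposure move freely. We ask whether any estimator can keep the same guarantee once budgets are part of the model.

We show that none can, for two reasons. First, pacing can erase the contrast between treated and control creators. If pacing is at equilibrium and its offsets are not logged, there is a one-parameter market in which the sign of the effect cannot be learned under the three conditions (Theorem 1).

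Second, budgets amplify nuisance errors. A creator who gains an exposure must give one up elsewhere, the beneficiary must do the same, and the outcomes change along the whole chain. We measure this by an *amplification factor* $\Lambda$. With logged, data-driven pacing, every estimator has worst-case error at least of the order displayed in the abstract (Theorem 2). As $\Lambda$ grows, the nuisance accuracy needed for $\sqrt n$-consistency moves from $n^{-1/4}$ all the way to $n^{-1/2}$. Requiring uniformly small nuisance errors does not remove the problem (Theorem 3).

We then construct an estimator that, together with the plug-in estimator, matches Theorem 2 when the query distribution is known and competitors' offsets differ boundedly (Theorem 4). It allows adaptive pacing and any number of creators.

The paper thus makes a theoretical and a practical contribution. Theoretically, it gives the minimax rate for a smooth equilibrium functional, including a regime where the debiasing correction has bounded variance and yet cannot improve the worst-case rate. Practically, it tells platforms to log pacing offsets and to compute $\Lambda$ before relying on the $n^{-1/4}$ rule.

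### 1.1. Related Literature

Pacing is a known source of interference. Zhu et al. (2024) show that it biases the standard estimators in seller-side experiments. Liao and Kroer (2023) and Liao et al. (2024) develop inference for first-price pacing equilibria with a fixed number of buyers. Our lower bounds apply to all estimators and let the number of budgets grow, as the appearance condition requires.

The closest positive results use shadow prices. Bright et al. (2022) do so in matching linear programs. Munro (2025) obtains an efficient, doubly robust estimator of the global treatment effect for buyer-side treatments, with a fixed number of capacity constraints and a well-conditioned demand Jacobian. Our adjusted outcome is the logit counterpart of his externality-adjusted outcome. Our error bound needs neither of these two conditions, and we show that it is sharp.

We use the structure-agnostic framework of Balakrishnan et al. (2023). They, and Jin and Syrgkanis (2024), find first-order debiasing optimal for several classical functionals. Under budgets the plug-in rate can already be optimal, so higher-order corrections (e.g., Bonhomme et al. 2024) cannot improve it either. Logit allocation with budgets is an entropic transport problem (Galichon and Salanié 2022). Rigollet and Stromme (2022) and González-Sanz and Hundrieser (2023) study such plans with a known cost and sampled marginals, whereas our unknown is the cost. Our hard markets borrow their shape from the standard example of electrical flow concentrating on one edge (Christiano et al. 2011). The testing argument combines two fuzzy hypotheses (Tsybakov 2009) with the familiar parity construction.

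## 2. Background on Budgeted Creator Experiments

We first add budgets to the choice model and define the estimand. We then describe the experiment and the information available to the analyst.

### 2.1. Exposure Budgets and the Target Estimand

A *market* has finitely many creators $c$ and query types $v$. Type $v$ has probability $\mu_v>0$ and a consideration set $C_v$ with $2\le|C_v|\le K$. Creator $c$ is owed a share $b_c$ of all exposures. An *array* is a function of the pairs $(v,c)$ with $c\in C_v$, and we write
$$\langle g,g'\rangle=\sum_v\mu_v\sum_{c\in C_v}g(v,c)g'(v,c),\qquad \|g\|^2=\langle g,g\rangle .$$

A *feasible plan* is a strictly positive array $p$ with $\sum_cp(v,c)=1$ for every $v$ and $\sum_v\mu_vp(v,c)=b_c$ for every $c$. We assume that one exists. Each score array $s$ then has exactly one feasible plan of the form
$$p[s](v,c)=\frac{\exp\{s(v,c)+\lambda_c\}}{\sum_{c'\in C_v}\exp\{s(v,c')+\lambda_{c'}\}}.\tag{1}$$
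Indeed, (1) is the first-order condition for maximizing the strictly concave function $\langle p,s-\log p\rangle$ over feasible plans. The maximizer is interior because entropy has infinite slope at zero. We call $\lambda$ the *equilibrium offsets*.

Let $s^0$ and $s^1$ be the control and treatment scores. These are $s_0$ and $s_0+s_1$ in Zhan et al. (2024). Let $z(v,c)$ be the mean response to an exposure. The global treatment effect is
$$\tau=\langle z,\ p[s^1]-p[s^0]\rangle .$$
Setting $\lambda=0$ in (1) and dropping the budgets gives their estimand.

### 2.2. Creator-Side Experiments with Pacing

A *design* draws one assignment $W_c\in\{0,1\}$ per creator. The Bernoulli design treats creators independently with probability $q\in(0,1)$.

Before query $i=1,\dots,n$, the platform sets offsets $\lambda_{i,c}$. A type $V_i\sim\mu$ then arrives, independently of the past. The exposed creator $c_i$ maximizes $s^{W_c}(V_i,c)+\lambda_{i,c}+\epsilon_{i,c}$ over $C_{V_i}$, where the shocks are independent standard Gumbel variables. The response $Y_i\in[0,1]$ has conditional mean $z(V_i,c_i)$.

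We distinguish two kinds of pacing. Under *equilibrium pacing*, $\lambda_i$ is the vector of equilibrium offsets for the mixed scores $s^{W_c}(v,c)$. Under *data-driven pacing*, $\lambda_i$ is a known, possibly randomized, function of $W$ and the earlier observations.

### 2.3. Nuisance Estimates

The analyst knows the market and holds fixed estimates $\hat s^0,\hat s^1,\hat z$, obtained for example from an earlier experiment. Designs, pacing rules and estimators may depend on these objects. An *instance* consists of a market, these estimates, and the true scores and response laws. Throughout, $1\le d\le n$, $0<\delta\le1$ and $B\ge1$.

**Assumption 1 (Item Appearance).** Every creator satisfies $n\omega_c\le d$, where $\omega_c=\sum_{v:\,c\in C_v}\mu_v$.

**Assumption 2 (Boundedness and Accuracy).** For $a=0,1$, we have $|s^a|,|\hat s^a|\le B$ and $\|s^a-\hat s^a\|\le\delta$. Also $0\le\hat z\le1$ and $\|z-\hat z\|\le\delta$.

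We refer to $d=o(n^{1/3})$ and $\delta=o(n^{-1/4})$ as the *original conditions*. Zhan et al. state the first as $\mathbb E[d_n^3]=o(n)$, where $d_n$ is the largest realized number of appearances. For fixed $K$ the two forms agree, because $n\omega_c\le\mathbb E d_n$ and a union bound gives $\mathbb P(d_n\ge j)\le Knd^{j-1}/j!$.

## 3. Information Loss from Unlogged Pacing

The data of Zhan et al. (2024) contain no offsets. A simple example shows what is lost without them.

Place $m$ creators on a ring, each with budget $1/m$. Query type $c$ has probability $1/m$ and candidates $\{c,c+1\}$. Showing $c$ yields response one, and showing $c+1$ yields zero. Under arm $a$, creator $c$ has score $\theta(a-q)$ in query type $c$, and all other scores are zero. A global rollout changes the mean response by about $\theta/4$.

In the experiment, however, the budgets force all creators to win their own query type with the same probability. Treated and control creators therefore look identical. The common log-odds are $\theta(\bar W-q)$, where $\bar W$ is the treated fraction, and randomization makes this quantity small.

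**Theorem 1 (Unlogged Pacing).** *Consider the Bernoulli design with equilibrium pacing, and suppose that only $W$ and $(V_i,c_i,Y_i)_{i\le n}$ are observed. For every estimator $\hat\tau$, some ring instance satisfying Assumptions 1 and 2 has*
$$\mathbb E|\hat\tau-\tau|\ge\tfrac17\min\{\delta,d^{-1/2}\}.$$
*Moreover, every rule for choosing the sign of $\tau$ errs with probability at least $\frac12(1-\delta\sqrt{d/32})$ on some such instance with $|\tau|\ge\delta/5$.*

The proof is in Appendix B. The original conditions imply $d\delta^2\to0$, so on this ring the deployment decision is asymptotically no better than a coin flip. From now on we assume that offsets are logged.

## 4. Limits of Debiasing with Logged Pacing

We now define the amplification factor, explain why it can be large, and state the main lower bounds.

### 4.1. Amplification Factor

Let $\hat p^a=p[\hat s^a]$. Regress $\hat z$ on query-type and creator fixed effects, with weights $\mu_v\hat p^a(v,c)$, and denote the residual by
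$$r^a(v,c)=\hat z(v,c)-u^a(v)-\phi^a(c).$$
The coefficient $\phi^a(c)$ is the shadow price of creator $c$'s budget. The residual $r^a$ is the value of an exposure after accounting for the exposures it displaces.

**Assumption 3 (Amplification).** For some $\Lambda\ge1$, we have $|r^a(v,c)|\le\Lambda$ for all $a,v,c$.

The platform can check this assumption, since it involves only known quantities.

The weighted mean square $\langle\hat p^a,(r^a)^2\rangle$ never exceeds one, but the largest residual can be arbitrarily large. Take a chain of $\ell$ query types as in Section 3, and close it into a loop with a rare query type. Moving one exposure on the rare type moves one exposure on each of the other $\ell$ types. The residual on the rare type is therefore of order $\ell$. An $L_2$ error of $\delta$ permits errors of constant size on a fraction $\delta^2$ of the traffic, and these can shift $\tau$ by an amount of order $\ell\delta^2$.

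### 4.2. Minimax Lower Bounds

The experiment might still detect and correct such a shift. To prevent this, we close the loop with paths of several rare types. The flow through a path depends nonlinearly on all of its scores, while the sample almost never contains all of its types. Define
$$\rho=\min\Big\{\delta,\ n^{-1/2}+\Lambda\delta^2+\Lambda\delta\sqrt{d/n}\Big\}.$$

**Theorem 2 (Minimax Lower Bound).** *There is an absolute constant $c_0>0$ such that, for every design, data-driven pacing rule and estimator, some instance satisfying Assumptions 1–3 has*
$$\mathbb E|\hat\tau-\tau|\ge c_0\,\rho .$$
*The instance has two candidates per query, $\hat z=z$, and exposure probabilities in $[1/6,5/6]$ under both global rollouts.*

*If $d\delta^2\le n^{-\kappa}$ for some $\kappa>0$, the instance can also be chosen with $n\omega_c\ge c_\kappa d$ for every creator. In that case $c_0$ is replaced by a constant $c_\kappa>0$ depending only on $\kappa$.*

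The proof is in Appendix C. The last statement shows that the bound does not rely on creators who are seldom observed. It applies under the original conditions with $\kappa=1/6$.

Taking $\Lambda=1/\delta$ gives $\rho=\delta$. Thus the original conditions guarantee no improvement over the nuisance rate. One might attribute this to the $L_2$ norm, which tolerates large errors on rare queries. The next result shows that uniformly small errors can accumulate to the same effect.

**Theorem 3 (Uniformly Accurate Nuisances).** *For each $\kappa>0$ there are $c_\kappa,C_\kappa>0$ with the following property. Suppose $d\delta\le n^{-\kappa}$. For every design, data-driven pacing rule and estimator, some instance satisfying Assumptions 1–3 with $\Lambda=C_\kappa/\delta$ has*
$$\mathbb E|\hat\tau-\tau|\ge c_\kappa\delta .$$
*The instance has two candidates per query, $\hat z=z$, $\max_{a,v,c}|s^a-\hat s^a|\le\delta$, and $n\omega_c\ge c_\kappa d$ for every creator.*

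The proof is in Appendix D. When $d\le n^{1/3}$, we may apply the theorem with $\min\{\delta,n^{-2/5}\}$ in place of $\delta$. Hence, without a bound on $\Lambda$, uniform $\sqrt n$-consistency requires $\delta=O(n^{-1/2})$ even in the supremum norm.

Only the term $\Lambda\delta\sqrt{d/n}$ uses creator-side assignment. The proofs of Theorem 3 and of the bound $\min\{\delta,n^{-1/2}+\Lambda\delta^2\}$ also cover viewer-side and blocked double-sided experiments on the same $n$ queries, again with data-driven pacing.

## 5. Estimation Procedure

We construct a debiased estimator, show that Theorem 2 is sharp, and then discuss the scope of the results.

### 5.1. Budget-Adjusted Debiased Estimator

The plug-in estimator is $\hat\tau^{PI}=\langle\hat z,\hat p^1-\hat p^0\rangle$. Its error has the following expansion, in which the number of budgets does not appear.

**Proposition 1 (Second-Order Expansion).** *Under Assumptions 2 and 3, $\|p[s^a]-\hat p^a\|\le\delta$ and*
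$$\Big|\langle z,p[s^a]\rangle-\langle\hat z,\hat p^a\rangle-\langle\hat p^a,z-\hat z\rangle-\langle\hat p^ar^a,s^a-\hat s^a\rangle\Big|\le(\Lambda+1)\delta^2 .$$

We estimate the last linear term by comparing candidates in the same arm. Put $q_1=q$, $q_0=1-q$, and
$$g^a_W(v,c)=\hat p^a(v,c)\sum_{c'\in C_v}\hat p^a(v,c')\,\frac{\mathbf 1\{W_c=W_{c'}=a\}}{q_a^2}\,\big(r^a(v,c)-r^a(v,c')\big).$$
Let $\hat\pi_i$ be the logit probabilities on $C_{V_i}$ with scores $\hat s^{W_c}(V_i,c)+\lambda_{i,c}$. Define
$$\psi_i^a=\frac{\hat p^a(V_i,c_i)\{Y_i-\hat z(V_i,c_i)\}+g_W^a(V_i,c_i)}{\hat\pi_i(c_i)},\qquad \hat\tau^{DB}=\hat\tau^{PI}+\frac1n\sum_{i=1}^n(\psi_i^1-\psi_i^0).$$
Because $g_W^a$ sums to zero over each consideration set, the offsets cancel from the first-order part of the conditional mean of $\psi_i^a$. The analysis therefore needs no model of the pacing system.

### 5.2. Error Bounds

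**Theorem 4 (Matching Upper Bound).** *Suppose Assumptions 1–3 hold and the design is Bernoulli. Allow either kind of pacing, with logged offsets satisfying $|\lambda_{i,c}-\lambda_{i,c'}|\le B$ whenever $c$ and $c'$ share a consideration set. Then, for a constant $C$ depending only on $K,B,q$,*
$$|\hat\tau^{PI}-\tau|\le C\delta,\qquad \big(\mathbb E(\hat\tau^{DB}-\tau)^2\big)^{1/2}\le C\Big(n^{-1/2}+\Lambda\delta^2+\Lambda\delta\sqrt{d/n}\Big).$$

For data-driven pacing with such offsets, Theorems 2 and 4 show that the minimax mean absolute error is of order $\rho$. The rate $n^{-1/2}$ is attainable exactly when
$$\delta=O(n^{-1/2}),\qquad\text{or}\qquad \Lambda\delta^2=O(n^{-1/2})\ \text{ and }\ \Lambda^2\delta^2d=O(1).$$

The original conditions therefore suffice when $\Lambda$ is bounded. This includes the ring of Section 3, where logging the offsets restores $\sqrt n$-consistency. Amplification is also mild when every group of creators competes substantially with outsiders.

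**Proposition 2 (Well-Connected Markets).** *Fix $a$ and suppose $0\le\hat z\le1$. Let $w_{cc'}=\sum_{v:\,c,c'\in C_v}\mu_v\hat p^a(v,c)\hat p^a(v,c')$ and $b(S)=\sum_{c\in S}b_c$. Suppose that, for some $\Phi\in(0,1]$,*
$$\sum_{c\in S,\,c'\notin S}w_{cc'}\ge\Phi\, b(S)\qquad\text{whenever } b(S)\le1/2 .$$
*Then $|r^a|\le C\,\Phi^{-1}\log(1/\min_cb_c)$ for an absolute constant $C$.*

The results of this section are proved in Appendix E. Proposition 2 adapts a level-set argument known from electrical routing on expanders (see Florescu et al. 2024).

### 5.3. Scope and Assumptions

The estimand is the long-run equilibrium with exact budgets. We do not treat budgets with slack. The lower bounds are worst-case statements and make no claim about the size of $\Lambda$ on any particular platform. Further structure on the nuisances, such as smoothness, could allow faster rates.

Knowledge of the query distribution strengthens the lower bounds, but it is a real requirement of Theorem 4. Theorems 2 and 3 do not cover an analyst who is given the exact equilibrium offsets of the experiment, since these carry information about scores on unsampled queries. Finally, Theorem 4 is a risk bound, and we do not prove a central limit theorem.

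## 6. Conclusion

The $n^{-1/4}$ rule of Zhan et al. (2024) does not extend to budgeted markets without a further condition. With logged, data-driven pacing, the amplification factor determines how far it extends, and the minimax rate ranges from the usual debiased rate to the plug-in rate. Estimating the query distribution and allowing budgets with slack are natural next steps.

## Appendix A: Supporting Results for the Lower Bounds

Write $\omega=d/n$ and $f(x)=(1+e^{-x})^{-1}-\frac12=\frac12\tanh(x/2)$. The function $f$ is odd, increasing and $\frac14$-Lipschitz. Also $f(\log3)=\frac14$, and by concavity $|f(x)|\ge|x|/5$ for $|x|\le\log3$.

### A.1. Pairwise Markets

All hard markets are directed multigraphs on the creators. A link $e=(c\to c')$ is a query type with candidates $\{c,c'\}$ and mass $\mu_e$. We set $b_c=\omega_c/2$ and $\hat s^0=\hat s^1=0$, so that $\hat p^a\equiv\frac12$. On a *rewarded* link, showing the tail $c$ gives $Y=1$. All other responses are zero, and $\hat z=z$.

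Give the tail of $e$ the score $\theta_e$ and its head the score zero. The tail wins with probability $\frac12+f(x_e)$, where $x_e=\theta_e+\lambda_c-\lambda_{c'}$. The budgets hold exactly when the *flow* $\mu_ef(x_e)$ is a circulation, meaning that inflow equals outflow at every creator. The policy value exceeds its value at zero scores by the *rewarded flow*, which is the sum of the flows on rewarded links.

The residual is $y_e/2$ at the tail and $-y_e/2$ at the head, where $y_e=\mathbf 1\{e\text{ rewarded}\}-\phi(c)+\phi(c')$. The normal equations say that $\mu_ey_e$ is a circulation.

An unrewarded link with zero scores that is isolated or pendant has zero flow and zero residual, and does not affect other links. If a construction has mass at most $\frac12$ and $\alpha\le\frac12$, we can therefore *fill* it to mass one using isolated links with masses in $[\alpha,2\alpha]$.

The *ring* is the directed cycle of $m=\lceil2n/d\rceil$ rewarded links of equal mass. It has $2d/3\le n\omega_c\le d$ and $y_e\equiv1$, so $|r^a|=\frac12$.

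A *loop* has two hubs $A$ and $A'$, joined as follows.

- A *trunk* runs from $A$ to $A'$ through $\ell$ layers of rewarded links. Layer $j$ has total mass $M_j$, divided equally among its links. Creators at the same level have equal in-degrees and equal out-degrees. Put $R=\sum_j1/M_j$.
- There are $N$ internally disjoint *bridges* from $A'$ to $A$. Each is a path of $h$ unrewarded links of mass $\beta$.

**Lemma 1 (Loops).** *Suppose $N\beta R\le\frac12$ and the scores are constant on each layer. Let $\Theta_0$ be the sum of the layer scores and $\Theta_j$ the sum of the scores on bridge $j$.*

*(i) For some $U$ with $|U|\le\frac52N\beta R$, the rewarded flow equals $\ell\beta\sum_{j=1}^Nf\big((\Theta_0+\Theta_j-U)/h\big)$.*

*(ii) If $N=h=1$ and $|\Theta_0+\Theta_1|\le1$, the rewarded flow has magnitude at least $\ell\beta|\Theta_0+\Theta_1|/10$.*

*(iii) The residuals satisfy $|r^a|\le\ell/2$.*

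*Proof.* For $|F|\le N\beta/2$ we have $|F|/M_j\le\frac14$. Thus $U(F)=\sum_jf^{-1}(F/M_j)$ is well defined, has the sign of $F$, and satisfies $|U(F)|\le5R|F|$. The continuous map
$$F\mapsto\beta\sum_{j=1}^Nf\big((\Theta_0+\Theta_j-U(F))/h\big)$$
sends $[-N\beta/2,N\beta/2]$ into itself, so it has a fixed point $F$.

Put $U=U(F)$. Set $x_e=f^{-1}(F/M_j)$ on layer $j$, and $x_e=(\Theta_0+\Theta_j-U)/h$ on bridge $j$. The resulting flow is a circulation. The numbers $x_e-\theta_e$ are constant on layers and sum to zero along the trunk followed by any bridge, so they are differences of offsets. This is therefore the equilibrium. Its rewarded flow is $\ell F$, which proves (i).

For (ii), let $x=\Theta_0+\Theta_1-U$, so that $F=\beta f(x)$. Then $U$ has the sign of $x$, and $|U|\le\frac54R\beta|x|\le|x|$. Hence $|\Theta_0+\Theta_1|/2\le|x|\le1$, and (ii) follows.

For (iii), let $J=\ell/(R+h/(N\beta))$. Set $y_e=J/M_j$ on layer $j$ and $y_e=J/(N\beta)$ on the bridges. Then $\mu_ey_e$ is a circulation, and the $y_e$ sum to $\ell$ along the trunk followed by any bridge. They therefore solve the normal equations. Being positive, they are at most $\ell$. ∎

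In this solution $|x_e|\le\log3$ on the trunk. In every application below, $|x_e|\le3/2$ on bridges and $|x_e|\le1$ on rings. All rollout probabilities thus lie in $[1/6,5/6]$.

### A.2. Testing Bounds

Consider two instances with the same market and estimates, effects $\tau$ and $\tau'$, and data laws at total variation distance $\mathrm{TV}$. By the triangle inequality, every estimator has mean absolute error at least
$$\tfrac12|\tau-\tau'|(1-\mathrm{TV})\tag{2}$$
on one of them.

The *full log* records each $V_i$ and the values $s^a(V_i,c)+\epsilon^a_{i,c}$ for all candidates and both arms, with independent shocks for the two arms. In our instances the responses are known. Any experiment with data-driven pacing can therefore be simulated from the full log, so lower bounds for the full log apply to it.

For $\theta\ge0$, the Kullback–Leibler divergence of a Gumbel law shifted by $\theta$ from the unshifted law is
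$$\theta-1+e^{-\theta}\le\theta^2/2.\tag{3}$$

Fix an odd $k\ge3$. Let $\xi$ be uniform on $\{-1,1\}^k$, and let $\bar\xi$ be the mean of its coordinates. Monomials of degree below $k$ are orthogonal to $\xi_1\cdots\xi_k$, so
$$\mathbb E[\xi_1\cdots\xi_kf(t\bar\xi)]=f^{(k)}(0)(t/k)^k+O(t^{k+1}).$$
Every odd derivative of $\tanh$ at zero is nonzero. We can thus fix $t\in(0,1]$, depending only on $k$, such that
$$\gamma:=\big|\mathbb E[\xi_1\cdots\xi_kf(t\bar\xi)]\big|\in(0,\tfrac12].$$
The priors $\Pi_\pm$ draw independent blocks of $k$ signs, each uniform subject to having product $\pm1$. Under both priors, any $k-1$ signs of a block are independent and uniform.

**Lemma 2 (Parity).** *Suppose instances with a common market and common estimates are indexed by $P$ blocks $\xi^{(j)}$, and that*
$$\tau=\sigma\sum_{j=1}^Pf\big(t\bar\xi^{(j)}-e_j\big),\qquad \sigma>0,\quad |e_j|\le2\gamma,$$
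*where $e_j$ may depend on all blocks. Suppose the laws of the full log under $\Pi_+$ and $\Pi_-$ are within total variation distance $\gamma/2$. Then every estimator has mean absolute error at least $\gamma\sigma P/4$ on some instance.*

*Proof.* Under $\Pi_\pm$, a block has density $1\pm\xi_1\cdots\xi_k$ with respect to the uniform law. The two prior means of $f(t\bar\xi)$ thus differ by $2\gamma$. Each $e_j$ changes $f$ by at most $\gamma/2$, so the prior means of $\tau$ differ by at least $\gamma\sigma P$.

Since $|\tau|\le\sigma P/2$, we may clip the estimator to this range. Its two means then differ by at most $\gamma\sigma P/2$. The two Bayes risks therefore sum to at least $\gamma\sigma P/2$. ∎

## Appendix B: Proof of Theorem 1 (Unlogged Pacing)

Use the ring with tail scores $\theta(a-q)$ in arm $a$, where $|\theta|\le\delta$. Zero offsets are feasible in both rollouts. Hence $\tau=f((1-q)\theta)+f(q\theta)$, which has the sign of $\theta$ and magnitude at least $|\theta|/5$.

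A circulation on the ring is constant, and offset differences sum to zero around it. In the experiment, every link therefore has log-odds $x=\theta(\bar W-q)$. The divergence between the data laws at $\theta$ and $-\theta$ is
$$n\,\mathbb E[2xf(x)]\le\frac n2\,\mathbb E x^2=\frac{n\theta^2q(1-q)}{2m}\le\frac{d\theta^2}{16}.$$
Pinsker's inequality gives $\mathrm{TV}\le|\theta|\sqrt{d/32}$. Taking $|\theta|=\min\{\delta,d^{-1/2}\}$ in (2) proves the first claim. Taking $|\theta|=\delta$ proves the second, because the two error probabilities of a test sum to at least $1-\mathrm{TV}$. ∎

## Appendix C: Proof of Theorem 2 (Minimax Lower Bound)

We treat the three terms of $\rho$ in turn. Unspecified scores are zero.

### C.1. Step I: The Sampling Term

On the ring, let all treatment tail scores equal either $0$ or $\theta=\min\{\delta,n^{-1/2}\}$. The effects are $0$ and $f(\theta)\ge\theta/5$. By (3), the two full logs have divergence at most $\frac12$, so $\mathrm{TV}\le\frac12$. By (2), the error is at least $\min\{\delta,n^{-1/2}\}/20$.

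### C.2. Step II: The Term $\Lambda\delta^2$

*Market.* Take $k,t,\gamma$ as in A.2, and a mass $0<\alpha\le\min\{\omega,\delta\}/(8k)$. We choose $k$ and $\alpha$ below. Put
$$\ell=\lfloor\min\{\Lambda,1/\delta\}\rfloor,\qquad\beta=\gamma\delta^2\alpha,\qquad G=\lfloor1/(4k\ell\alpha)\rfloor .$$
Since $\ell\alpha\le1/(8k)$, we have $1/(8k)\le G\ell\alpha\le1/(4k)$.

Form $G$ disjoint loops. Each trunk is a path of $\ell$ links of mass $\alpha$. Each loop has $N=\ell$ bridges with $h=k$ links of mass $\beta$. Attach a pendant link of mass $\alpha$ to every interior creator of every bridge.

A loop has mass at most $2k\ell\alpha$, so the total mass is at most $\frac12$, and we fill the market. Every creator has $\alpha\le\omega_c\le3\alpha\le\omega$. Moreover $N\beta R=\gamma\ell^2\delta^2\le\gamma$, so Lemma 1 applies and gives Assumption 3.

*Scores.* Give each bridge a block $\xi$, and set the treatment tail score on its $j$th link to $t\xi_j$. The bridges have total mass $G\ell k\beta\le\delta^2$, so Assumption 2 holds. By Lemma 1(i), $\tau$ has the form required by Lemma 2, with $\sigma=\ell\beta$, $P=G\ell$ and $|e_j|\le5\gamma/(2k)$.

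*Indistinguishability.* Condition on $V_1,\dots,V_n$. Unless all $k$ links of some bridge are sampled, the signs on sampled links are independent and uniform under both priors. The full logs then have the same conditional law. A union bound gives
$$\mathrm{TV}\le G\ell(n\beta)^k\le\frac{n\gamma}{4k}\,(n\alpha\delta^2)^{k-1}.$$
This is at most $\gamma/2$ under either of the following choices.

- In general, take $k=3$ and $\alpha=\delta/(24n^2)$.
- If $d\delta^2\le n^{-\kappa}$ and $\delta^2>\omega$, take the least odd $k\ge\max\{3,1+1/\kappa\}$ and $\alpha=\omega/(8k)$. Every creator then has $n\omega_c\ge d/(8k)$.

By Lemma 2, the error is at least
$$\frac{\gamma\,\ell\beta\,G\ell}{4}\ge\frac{\gamma^2\ell\delta^2}{32k}\ge\frac{\gamma^2}{64k}\min\{\Lambda\delta^2,\delta\}.$$

### C.3. Step III: The Term $\Lambda\delta\sqrt{d/n}$

Suppose $\delta^2\le\omega$. Let $L=2^j$, with $j\ge0$, be the largest power of two not exceeding $\min\{\Lambda,\omega^{-1/2}\}$.

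Build one loop. Its trunk is a binary tree of depth $j$ leading out of $A$, followed by $L$ parallel paths of length $2L-2j$, followed by a binary tree of depth $j$ leading into $A'$. Every trunk link has mass $\alpha=\omega/6$. Then $\ell=2L$ and $R\le4/\alpha$. There is one bridge, consisting of a single link of mass $\beta=\alpha/8$.

The loop has mass at most $3L^2\alpha\le\frac12$, and we fill the market. Every creator has $\alpha\le\omega_c\le3\alpha$. Lemma 1 applies and gives $|r^a|\le L\le\Lambda$.

Choose an arm $a$ with $\mathbb P(W_{A'}\ne a)\ge\frac12$ under the given design. Compare zero scores with the instance in which $A'$ has arm-$a$ score $\delta/\sqrt\omega\le1$ on the bridge. This instance satisfies Assumption 2 because $\beta\le\omega$. By Lemma 1(ii), its effect satisfies
$$|\tau|\ge\frac{\ell\beta\delta}{10\sqrt\omega}=\frac{L\delta\sqrt\omega}{240}\ge\frac{\min\{\Lambda\delta\sqrt\omega,\delta\}}{480}.$$
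The two experiments coincide when $W_{A'}\ne a$. Hence $\mathrm{TV}\le\frac12$, and (2) gives error at least $|\tau|/4$.

### C.4. Step IV: Combining the Bounds

We have
$$\rho\le\min\{\delta,n^{-1/2}\}+2\min\big\{\delta,\ \Lambda\delta\max(\delta,\sqrt\omega)\big\}.$$
Step I covers the first summand. The second is covered by Step II if $\delta^2>\omega$, and by Step III otherwise. The markets of Step I, Step III and the second choice in Step II all satisfy $n\omega_c\ge c_\kappa d$, which proves the last statement. ∎

## Appendix D: Proof of Theorem 3 (Uniformly Accurate Nuisances)

Take the least odd $k\ge\max\{3,2/\kappa\}$, with $t$ and $\gamma$ as in A.2, and put $C_\kappa=k$. If $\delta\le n^{-1/2}$ or $n<32/\gamma^2$, the ring of C.1 proves the claim. Otherwise $\omega\le1/(n\delta)<\delta$. Put
$$L=\lceil1/\delta\rceil,\quad\ell=kL,\quad\alpha=\frac{\omega}{16k},\quad\beta=\frac{\gamma\alpha}{2\ell},\quad G=\Big\lfloor\frac1{4\ell\alpha}\Big\rfloor .$$
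Then $\ell\le2k/\delta$, $\ell\alpha\le\frac18$, and $1/(8\ell\alpha)\le G\le4n$.

*Market and scores.* Form $G$ loops and fill the market. Each trunk is a path of $\ell$ links of mass $\alpha$, closed by one bridge link of mass $\beta$. Every creator has $\alpha\le\omega_c\le2\alpha$. Since $\beta R=\gamma/2$, Lemma 1 applies and gives $|r^a|\le k/\delta$.

Give each loop a block $\xi$, and cut its trunk into $k$ segments of length $L$. On segment $j$, set the treatment tail scores to $t\xi_j/\ell$, which has magnitude at most $\delta$. Then $\Theta_0=t\bar\xi$. By Lemma 1(i), $\tau$ has the form required by Lemma 2, with $\sigma=\gamma\alpha/2$, $P=G$ and $|e_j|\le5\gamma/4$.

*Indistinguishability.* For densities $u,u'$, let $H^2=\int(\sqrt u-\sqrt{u'})^2$. We use the standard facts that $H^2$ is subadditive over independent components and that
$$\mathrm{TV}\le H,\qquad H^2\le\mathrm{KL},\qquad H^2\le\int\frac{(u-u')^2}{u+u'}\le2H^2 .$$

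Condition on the query types and consider one loop. Let $n_j$ be the number of queries in segment $j$, and let $u_j^\pm$ be the density of their logged scores when $\xi_j=\pm1$. Put $\bar u_j=(u_j^++u_j^-)/2$ and $D_j=(u_j^+-u_j^-)/2$.

The two mixtures have densities $\prod_j\bar u_j\pm\prod_jD_j$. By (3), their $H^2$ is at most
$$2\prod_{j=1}^k\int\frac{D_j^2}{\bar u_j}\le2\prod_{j=1}^kH^2(u_j^+,u_j^-)\le2\prod_{j=1}^k\frac{2n_j}{\ell^2}.$$
The segments are disjoint, so $\mathbb E\prod_jn_j\le(nL\alpha)^k$. Also $2nL\alpha/\ell^2\le d\delta$. Summing over loops and averaging over the query types gives
$$H^2\le2G(d\delta)^k\le8/n\le\gamma^2/4 .$$
Lemma 2 now gives error at least $\gamma^2G\alpha/8\ge\gamma^2\delta/(128k)$. ∎

## Appendix E: Supporting Results for the Debiased Estimator

We fix an arm $a$ and drop its superscript. Write $p=p[s]$ and $\Delta=s-\hat s$.

### E.1. Proof of Proposition 1

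Call an array *additive* if it has the form $u(v)+\phi(c)$. Let $\eta=\log(p/\hat p)$. Both $\eta-\Delta$ and $\hat z-r$ are additive. The array $p-\hat p$ is orthogonal to additive arrays because both plans are feasible. The array $\hat pr$ is orthogonal to them by the normal equations.

Since $(x-y)^2\le(x-y)\log(x/y)$ on $(0,1]^2$,
$$\|p-\hat p\|^2\le\langle p-\hat p,\eta\rangle=\langle p-\hat p,\Delta\rangle\le\delta\|p-\hat p\| .$$
Thus $\|p-\hat p\|\le\delta$ and $\langle p-\hat p,\eta\rangle\le\delta^2$. The two orthogonality relations also give
$$\langle\hat z,p-\hat p\rangle-\langle\hat pr,\Delta\rangle=\langle r,\ \hat p\,(e^\eta-1-\eta)\rangle .$$
Pointwise, $0\le\hat p(e^\eta-1-\eta)\le\hat p(e^\eta-1)\eta=(p-\hat p)\eta$. The last display therefore has magnitude at most $\Lambda\delta^2$. The only remaining term is $\langle z-\hat z,p-\hat p\rangle$, whose magnitude is at most $\delta^2$. ∎

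### E.2. Proof of Theorem 4

Constants depend only on $K,B,q$. The plug-in error in one arm is at most
$$|\langle z-\hat z,p\rangle|+|\langle\hat z,p-\hat p\rangle|\le(1+\sqrt K)\delta .$$

For the debiased estimator, let $D(v)$ be the largest absolute error of $\hat s^0,\hat s^1,\hat z$ on $C_v$. Then $D\le2B$ and $\sum_v\mu_vD(v)^2\le3\delta^2$. Let $\mathcal F_{i-1}$ be generated by $W$, the first $i-1$ observations, and $\lambda_1,\dots,\lambda_i$.

By definition, $g_W(v,c)=0$ unless $W_c=a$, and
$$\sum_cg_W(v,c)=0,\qquad\sum_c|g_W(v,c)|\le\frac2{q_a^2}\sum_c\hat p(v,c)|r(v,c)|\le\frac{2\Lambda}{q_a^2}.\tag{4}$$
Also $\mathbb Eg_W=\hat pr$, because the term $c'=c$ vanishes and $\sum_c\hat p(v,c)r(v,c)=0$.

*Step I: Sampling noise.* We have $\hat\pi_i\ge e^{-3B}/K$. By (4) and Jensen's inequality, $\mathbb E\psi_i^2\le C(1+\langle\hat p,r^2\rangle)\le2C$. The average of the martingale differences $\psi_i-\mathbb E[\psi_i\mid\mathcal F_{i-1}]$ therefore has second moment $O(1/n)$.

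*Step II: Conditional mean.* Let $\pi_i$ be the true exposure probabilities. When $V_i=v$,
$$\frac{\pi_i(c)}{\hat\pi_i(c)}=\exp\{(s^{W_c}-\hat s^{W_c})(v,c)-\nu_i\}=1+(s^{W_c}-\hat s^{W_c})(v,c)-\nu_i+O(D(v)^2),$$
where the normalizer $\nu_i$ does not depend on $c$ and satisfies $|\nu_i|\le D(v)$.

Multiply by $\hat p(z-\hat z)+g_W$ and sum over $c$. By (4), the constant $1-\nu_i$ contributes nothing against $g_W$. On the support of $g_W$ the score error equals $\Delta$. Averaging over $v$ gives
$$\mathbb E[\psi_i\mid\mathcal F_{i-1}]=\langle\hat p,z-\hat z\rangle+\langle g_W,\Delta\rangle+O(\Lambda\delta^2),$$
with a deterministic bound on the remainder.

*Step III: Assignment noise.* The variable $\langle g_W,\Delta\rangle$ has mean $\langle\hat pr,\Delta\rangle$. By (4), changing $W_c$ changes it by at most $C\Lambda\sum_{v:\,c\in C_v}\mu_vD(v)$. The Efron–Stein and Cauchy–Schwarz inequalities give
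$$\mathrm{Var}\,\langle g_W,\Delta\rangle\le C\Lambda^2\sum_c\omega_c\sum_{v:\,c\in C_v}\mu_vD(v)^2=O(\Lambda^2\delta^2d/n).$$

Combining the three steps with Proposition 1, for each of the two arms, proves the theorem. ∎

### E.3. Proof of Proposition 2

The normal equations for the query types give
$$r(v,c)=\sum_{c'\in C_v}\hat p(v,c')\{\hat z(v,c)-\hat z(v,c')-\phi(c)+\phi(c')\}.$$
Hence $|r|\le1+\max\phi-\min\phi$. Now sum the normal equations $\sum_v\mu_v\hat p(v,c)r(v,c)=0$ over $c\in S$. Pairs inside $S$ cancel, leaving
$$\sum_{c\in S,\,c'\notin S}w_{cc'}\{\phi(c)-\phi(c')\}\le\sum_{c\in S,\,c'\notin S}w_{cc'} .$$

Take $S=S_x=\{c:\phi(c)\ge x\}$, so that all differences on the left are positive. At least half of the boundary weight then has difference at most two. Since $\sum_cw_{cc'}\le b_{c'}$, we obtain
$$b(S_{x-2})\ge(1+\Phi/2)\,b(S_x)\qquad\text{whenever } b(S_x)\le\tfrac12 .$$
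Starting from $x=\max\phi$, the mass exceeds $\frac12$ within $J=\lceil\log(1/\min_cb_c)/\log(1+\Phi/2)\rceil$ steps. The same argument applies to $-\phi$. The two resulting sets intersect, so $\max\phi-\min\phi\le4J$. The claim follows because $\log(1+\Phi/2)\ge\Phi/3$ and $\min_cb_c\le\frac12$. ∎
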